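\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\SE}{\mathrm{SE}}

\title{Exact confidence bounds and median unbiased estimators\\ for multiple normal means in group sequential trials\\ with prespecified stopping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group sequential trials with several hypotheses are considered, in which data collection for one hypothesis may stop because of the results for the others. Confidence bounds and estimators based on repeated or sequential p-values are then conservative. We show that, for each individual treatment effect, this conservativeness can be removed completely and without randomization. We assume that the estimates are jointly normal with known covariance and that the trial follows a prespecified rule, which may be arbitrary.

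First, the stagewise ordering has exactly one extension to such trials that is a monotone function of the current maximum likelihood estimates and is exact under every truncation of the design. This also holds for adaptive designs with finitely many options. Second, under independent increments and the usual assumptions on the boundaries, the sequential p-value can be replaced by an exact p-value that is never larger. This improves the graphical tests of Maurer and Bretz and the informative simultaneous bounds of Kluge and Brannath uniformly. Third, again under independent increments, we construct a median unbiased estimator whose error after a trial with $K$ stages is at most $(2+o(1))\sqrt{2\log K}$ standard errors, with probability tending to one as $K\to\infty$. For suitable stopping rules, not even a median conservative estimator attains a smaller constant.
\end{abstract}

\section{Introduction}

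For a group sequential trial with one hypothesis, the stagewise ordering yields confidence intervals with exact coverage and a median unbiased estimator \citep{TRM84}. Extensions to adaptive changes of such a trial are available, see, for instance, \citet{BMP09}. Confirmatory trials, however, often test several hypotheses, for example with the graphical procedures of \citet{BMBP09} and \citet{MB13}. The stage at which data collection for one hypothesis ends then depends on the data for the others. Their unknown effects enter the distribution of the stopped statistic, and the classical construction no longer applies.

\citet{KB26} address this situation with repeated and sequential p-values. They obtain informative simultaneous confidence bounds and \emph{median conservative} estimators, which overestimate the effects with probability at most $1/2$. Their work leads to three questions. They observe that it is unclear how to compare samples that stop at different stages: is there a canonical way of doing so? They discuss whether a decision should rest on the current evidence or may look back at earlier stages: can either kind of p-value be made exact without giving anything up? Finally, how much accuracy is lost if an estimator has to be median unbiased and not only median conservative?

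The known methods, reviewed by \citet{Rob24}, answer these questions only in part. An analysis of the first stage alone is exact, but discards all later data. Inference conditional on the course of the trial is exact as well \citep{CA23}. However, intervals based on a truncated normal distribution have infinite expected length as soon as the truncation set is bounded on one side \citep{KL21}, which is typical after early stopping. The hybrid method of \citet{AKM24} avoids this problem in selective inference at the price of exactness. Corrected pivots \citep{WTH00} and resampling \citep{CL00} are approximate. \citet{HY03} treat secondary parameters after a sequential test of one primary parameter. \citet{WDJ20} obtain mean unbiased estimators for multi-arm trials by Rao--Blackwellization. We are not aware of an exact method for general stopping rules that is guaranteed to be as good as repeated confidence bounds, or to be accurate on the scale of the final standard error.

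The aim of this paper is to answer the three questions for jointly normal estimates with known covariance and an arbitrary prespecified rule. Theorem~\ref{thm:stagewise} shows that two properties of the stagewise ordering single out exactly one extension to multiple hypotheses, also in adaptive designs with finitely many options. The other two theorems concern group sequential designs with independent increments. Theorem~\ref{thm:improve} replaces the sequential p-value by an exact one that is never larger, under the usual assumptions on the boundaries. It also gives a version that uses only the current evidence and is, for each single hypothesis, at least as powerful as looking back. Theorem~\ref{thm:minimax} determines the worst-case accuracy of median unbiased estimation for a large number of stages, including the constant. It is the same as for median conservative estimation.

Our main tool is an idea of \citet{BCS76}. In a one-parameter family with monotone likelihood ratio, they improve a randomized procedure by a monotone one, and this preserves median unbiasedness. We apply their device conditionally, which is the classical way to remove nuisance parameters \citep{MT67,Pf79}. We also use the conditional error idea of \citet{MS01}. The new step is to apply the device separately on each course of the trial, either recursively over the stages or to a fictitious completion of the trial. The uniqueness statement and the matching bounds on the accuracy are also new, as far as we know.

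Section~\ref{sec:setup} describes the set-up and Section~\ref{sec:method} the method. The stagewise ordering is extended in Section~\ref{sec:stagewise}. Section~\ref{sec:graph} deals with graphical tests and simultaneous bounds, and Section~\ref{sec:median} with estimation. Section~\ref{sec:discussion} contains a summary and discussion. All proofs are given in the Appendix.

\section{Designs and exact p-value functions}\label{sec:setup}

\subsection{Set-up}

Let $\theta\in\R^m$ be the vector of unknown parameters. We collect everything that could be observed in the trial in a finite-dimensional vector
\[
Y\sim\mathcal N(A\theta,V),
\]
where the matrix $A$ and the positive definite matrix $V$ are known.

\begin{definition}\label{def:design}
A \emph{design} reveals coordinates of $Y$ in at most $K$ stages. Stage 1 reveals a fixed set $N_1$ of coordinates, and the corresponding rows of $A$ have rank $m$. After stage $k$, a known measurable function of the revealed data either ends the trial or selects a larger set $N_{k+1}\supset N_k$. A sequence $d=(N_1,\dots,N_k)$ is called a \emph{course}, and $D$ denotes the course with which the trial ends.
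\end{definition}

This covers stopping for efficacy or futility, dropping of arms, enrichment and sample size reassessment, provided that there are finitely many options. We write $Y^d$ for the coordinates revealed in course $d$, so that $\{D=d\}=\{Y^d\in B_d\}$ for a known set $B_d$. Let $\hat\theta^d$ be the generalized least squares estimator based on $Y^d$. Then $\hat\theta^D$ is the maximum likelihood estimator, and we call $(D,\hat\theta^D)$ the \emph{current evidence}.

\begin{definition}\label{def:gsd}
A design is a \emph{group sequential design} (GSD) if the following holds. The vector $Y$ consists of cumulative estimates $\hat\theta_{j,k}\sim\mathcal N(\theta_j,1/I_{j,k})$, $1\le j\le m$, $1\le k\le K$, with $I_{j,1}<\dots<I_{j,K}$. Stage $k$ reveals $\hat\theta_{j,k}$ for those $j$ whose data collection has not been stopped. Each increment $I_{j,k+1}\hat\theta_{j,k+1}-I_{j,k}\hat\theta_{j,k}$ is independent of $(\hat\theta_{i,s})_{i\le m,\,s\le k}$.
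\end{definition}

In a GSD, $\tau_j$ denotes the last stage of data collection for $H_j:\theta_j\le0$, and $\SE_j=I_{j,\tau_j}^{-1/2}$ is the corresponding standard error. We speak of \emph{common information fractions} if $\cov(\hat\theta_{i,s},\hat\theta_{j,k})=\Sigma_{ij}/t_{\max(s,k)}$ for a matrix $\Sigma$ and numbers $0<t_1<\dots<t_K=1$. For inference on $\theta_j$ in a GSD, we regard the trial as ended after stage $\tau_j$. This is again a design.

\subsection{Exactness}

We fix a component $j$ and omit it from the notation where possible.

\begin{definition}
A \emph{p-value function} for $\theta_j$ is a family of statistics $p(\mu)\in[0,1]$, $\mu\in\R$, that is non-decreasing in $\mu$. It is \emph{randomized} if it also depends on an independent random vector $\xi$ with known distribution. It is \emph{exact} if $p(\theta_j)$ is uniformly distributed under $\Pb_\theta$ for every $\theta\in\R^m$. Its confidence bounds are
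\[
L(\gamma)=\sup\{\mu:p(\mu)\le\gamma\},\qquad \gamma\in(0,1).
\]
\end{definition}

\begin{lemma}\label{lem:exact}
If $p$ is exact, then $\Pb_\theta(L(\gamma)>\theta_j)=\gamma$ and $\Pb_\theta(L(\gamma)=\mu)=0$ for all $\theta\in\R^m$, $\mu\in\R$ and $\gamma\in(0,1)$. The events $\{L(\gamma)>\mu\}$ and $\{p(\mu)\le\gamma\}$ agree almost surely.
\end{lemma}

Hence $L(1/2)$ is median unbiased, and the interval $[L(\alpha/2),L(1-\alpha/2)]$ contains it and has coverage probability exactly $1-\alpha$. Moreover, an exact bound does not stick at the border of a null hypothesis.

The bounds of \citet{KB26} are valid whatever the stopping rule. The following observation shows that this property has to be given up for exactness.

\begin{proposition}\label{prop:monitor}
In the model of Definition~\ref{def:gsd}, let $\hat\vartheta_k$ be a non-randomized estimator based on the first $k$ stages, $1\le k\le K$. If $\Pb_\theta(\hat\vartheta_\tau\le\theta_j)=1/2$ for every $\theta$ and every stopping time $\tau$, then $\hat\vartheta_1=\dots=\hat\vartheta_K$ almost surely.
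\end{proposition}

\section{Characteristics of the method}\label{sec:method}

We first remove the nuisance parameters by conditioning. For each course $d$, let $X$ be an unbiased estimator of $\theta_j$ that is linear in $Y^d$. Put $\sigma^2=\operatorname{var}(X)$ and $\beta=\cov(Y^d,X)/\sigma^2$. These moments refer to the normal vector $Y^d$ and ignore the stopping rule. We use two variants.
\begin{itemize}
\item[(F)] \emph{Full conditioning}, as in \citet{LSST16}: $X$ is any such estimator, and $T=Y^d-\beta X$.
\item[(E)] \emph{Conditioning within the current evidence}: $X=\hat\theta^d_j$ and $T=\hat\theta^d-\cov(\hat\theta^d,X)X/\sigma^2$.
\end{itemize}
In both cases $Y^d$ is the sum of $\beta X$, a linear function of $T$, and a residual whose distribution is free of $\theta$. Here $X$, $T$ and the residual are independent. The residual is zero for (F) and is the least squares residual for (E).

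Let $S=(D,T)$, with $T$ computed for the course $D$. For a given value of $S$ and $\mu\in\R$, we define a distribution $Q_\mu$ of $(Y^d,\xi)$ as follows. Keep $T$ fixed, draw $X$ from $\mathcal N(\mu,\sigma^2)$, draw the residual and $\xi$ independently, and condition on $Y^d\in B_d$. Then $Q_{\theta_j}$ is the conditional distribution of $(Y^D,\xi)$ given $S$ under $\Pb_\theta$. Under $Q_\mu$ the variable $X$ has a density, and
\begin{equation}\label{eq:mlr}
\frac{dQ_\mu}{dQ_0}\propto\exp(\mu X/\sigma^2).
\end{equation}

\begin{definition}\label{def:rearr}
Let $\tilde p$ be a possibly randomized p-value function. For the observed value of $S$ and the observed value $x$ of $X$, put
\[
U(\mu)=Q_\mu(X\ge x),\qquad F_\mu(\gamma)=Q_\mu\bigl(\tilde p(\mu)\le\gamma\bigr).
\]
The \emph{rearrangement} of $\tilde p$ is
\begin{equation}\label{eq:rearr}
p(\mu)=\min\{\gamma\in[0,1]:U(\mu)\le F_\mu(\gamma)\}.
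\end{equation}
On the null set of values of $S$ for which $Q_\mu$ is undefined, we put $p(\mu)=1-\Phi((x-\mu)/\sigma)$.
\end{definition}

Note that $U(\mu)$ is the usual conditional p-value, which spends the same level $\gamma$ for every value of $S$. The rearrangement spends the level $F_\mu(\gamma)$ that $\tilde p$ would have spent there.

\begin{proposition}\label{prop:rearr}
The rearrangement $p$ of $\tilde p$ has the following properties.
\begin{itemize}
\item[(a)] It is a non-randomized p-value function. It depends on the data only through $(S,X)$ and is non-increasing in $X$.
\item[(b)] The difference $\Pb_\theta(p(\mu)\le\gamma\mid S)-\Pb_\theta(\tilde p(\mu)\le\gamma\mid S)$ is non-negative for $\theta_j\ge\mu$ and non-positive for $\theta_j\le\mu$. In particular, $p$ is exact if $\tilde p$ is exact.
\item[(c)] If always $\tilde p(\mu)\le g(S,X)\le1$ for a function $g$ that is non-increasing in $X$, then $p(\mu)\le g(S,X)$ wherever $Q_\mu$ is defined.
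\item[(d)] For variant (E), the value of $p(\mu)$ on $\{D=d\}$ is determined almost surely by the probabilities $\Pb_\theta(D=d,\ \tilde p(\mu)\le\gamma)$ with $\theta_j=\mu$ and $\gamma\in[0,1]$.
\end{itemize}
\end{proposition}

Suppose that $\tilde p$ is exact, with bounds $\tilde L(\gamma)$. By (b) and Lemma~\ref{lem:exact}, rearranging concentrates the bounds around the true value from both sides. For all $\delta\ge0$,
\begin{equation}\label{eq:accuracy}
\begin{aligned}
\Pb_\theta(L(\gamma)>\theta_j+\delta\mid D)&\le\Pb_\theta(\tilde L(\gamma)>\theta_j+\delta\mid D),\\
\Pb_\theta(L(\gamma)<\theta_j-\delta\mid D)&\le\Pb_\theta(\tilde L(\gamma)<\theta_j-\delta\mid D).
\end{aligned}
\end{equation}
By (d), variant (E) is therefore uniformly most accurate among all p-value functions that distribute their error over the courses in the same way as $\tilde p$. The next three sections correspond to three choices of $\tilde p$.

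\section{A stagewise ordering for multiple hypotheses}\label{sec:stagewise}

The classical stagewise p-value does not depend on what had been planned for stages that were not carried out. We formalize this in analogy to the truncation-adaptable unbiased estimators of \citet{LH99}. Let $\mathcal T$ be a set of courses that contains $(N_1)$ and all initial segments of its elements. The corresponding \emph{truncation} of a design follows the original rule, but ends the trial whenever the next stage would lead out of $\mathcal T$. The design itself is one of its truncations.

\begin{algorithm}[h]
\caption{Stagewise p-value function for $\theta_j$}\label{alg:stagewise}
\KwInput{A design and the initial segments $d_1,\dots,d_\kappa$ of the observed course.}
Set $p_{d_1}(\mu)=1-\Phi((\hat\theta_j^{d_1}-\mu)/\sigma)$, where $\sigma^2$ is the variance of $\hat\theta_j^{d_1}$\;
\For{$k=2$ \KwTo $\kappa$}{
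Consider the design truncated after stage $k$\;
On the course $d_k$, let $p_{d_k}$ be the rearrangement of $p_{d_{k-1}}$ with variant (E)\;
}
\Return{$p_{d_\kappa}$}
\end{algorithm}

\begin{theorem}\label{thm:stagewise}
For every design in the sense of Definition~\ref{def:design}, the family $(p_d)$ of p-value functions from Algorithm~\ref{alg:stagewise} has the following two properties.
\begin{itemize}
\item[(i)] In every truncation of the design, the p-value function of the final course is exact.
\item[(ii)] Each $p_d(\mu)$ is a function of $\hat\theta^d$. It is non-increasing in $\hat\theta^d_j$ when the statistic $T$ of variant (E) is held fixed.
\end{itemize}
Moreover, the following holds.
\begin{itemize}
\item[(a)] If a family $(q_d)$ satisfies (i) and (ii), then $q_d(\mu)=p_d(\mu)$ almost surely on the event that $d$ is reached, for all $d$ and $\mu$.
\item[(b)] Let $L_k(\gamma)$ be the bound after stage $k$, or the final bound if the trial has ended earlier. For all $\theta$, $\gamma$ and $\delta\ge0$, both $\Pb_\theta(L_k(\gamma)>\theta_j+\delta)$ and $\Pb_\theta(L_k(\gamma)<\theta_j-\delta)$ are non-increasing in $k$.
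\item[(c)] In a GSD with $m=1$ that continues as long as the cumulative estimates lie in given intervals, $p_D$ is the classical stagewise p-value.
\end{itemize}
\end{theorem}

Thus samples with different courses can be compared through $p_D(\mu)$, and no other comparison is consistent with (i) and (ii). By (b), each further stage can only improve the median unbiased estimator $L_k(1/2)$. Since $L_1(\gamma)$ is normally distributed, all bounds have finite moments of every order.

\begin{example}
Consider a hierarchical test of a primary and a secondary endpoint with $K=2$, $I_{j,1}=t$, $I_{j,2}=1$, common information fractions and correlation $\rho\in(-1,1)$. The trial stops at interim if and only if $\sqrt t\,\hat\theta_{1,1}\ge b$. We are interested in $\theta_2$. After an early stop, the stagewise p-value is the unadjusted one. After stage 2, put
\[
v=\sqrt{1-t(1-\rho^2)},\qquad a=\frac{b-\sqrt t\,\{\hat\theta_{1,2}-\rho(\hat\theta_{2,2}-\mu)\}}{v}.
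\]
Given $T$, and before conditioning on the course, $\sqrt t\,\hat\theta_{1,1}$ has mean $b-av$ and variance $v^2$ under $\theta_2=\mu$. Its correlations with $\hat\theta_{2,1}$ and $\hat\theta_{2,2}$ are $\rho/v$ and $\rho\sqrt t/v$. By (\ref{eq:rearr}), the p-value is the solution $p$ of
\[
\Phi_2\bigl(a,\Phi^{-1}(p);-\rho/v\bigr)=\Phi_2\bigl(a,\mu-\hat\theta_{2,2};-\rho\sqrt t/v\bigr),
\]
where $\Phi_2(\cdot,\cdot\,;r)$ is the standard bivariate normal distribution function with correlation $r$. Setting $p=1/2$ and solving for $\mu$ gives an estimator of $\theta_2$ that is median unbiased for every value of $\theta_1$.
\end{example}

\section{Exact p-values for GSD using graphical approaches}\label{sec:graph}

\subsection{Improving the sequential p-value}

We now consider a GSD and put $Z_k(\mu)=\sqrt{I_{j,k}}(\hat\theta_{j,k}-\mu)$. For each level $\gamma$, let $c_1(\gamma),\dots,c_K(\gamma)$ be the critical values of a group sequential test of $H_j$. As in \citet{KB26}, we assume the following.
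\begin{itemize}
\item[(N)] The $c_k(\gamma)$ are finite, continuous and strictly decreasing in $\gamma\in(0,1)$, and
$\Pb_\theta\bigl(Z_k(\theta_j)\ge c_k(\gamma)\text{ for some }k\le K\bigr)=\gamma$.
\end{itemize}
This holds for the Pocock-type and the power spending functions. For the O'Brien--Fleming-type spending function, the criterion of \citet{MB13} gives the monotonicity only for $\gamma<0.318$, whereas estimation needs $\gamma=1/2$. Lemma~\ref{lem:obf} in the Appendix proves (N) on all of $(0,1)$ in this case.

Let $h_k(z)=\inf\{\gamma\in(0,1):z\ge c_k(\gamma)\}$, with $\inf\varnothing=1$. The final repeated and sequential p-values are
\[
p^r(\mu)=h_{\tau_j}\bigl(Z_{\tau_j}(\mu)\bigr),\qquad p^s(\mu)=\min_{k\le\tau_j}h_k\bigl(Z_k(\mu)\bigr).
\]
The sequential p-value loses the level that was reserved for the stages after $\tau_j$. To recover it, we complete the trial with independent standard normal variables $\xi_2,\dots,\xi_K$. Put $\tilde Z_k(\mu)=Z_k(\mu)$ for $k\le\tau_j$ and
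\begin{equation}\label{eq:completion}
\tilde Z_k(\mu)=I_{j,k}^{-1/2}\Bigl\{I_{j,\tau_j}(\hat\theta_{j,\tau_j}-\mu)+\sum_{\ell=\tau_j+1}^k\sqrt{I_{j,\ell}-I_{j,\ell-1}}\;\xi_\ell\Bigr\},\qquad k>\tau_j.
\end{equation}

\begin{lemma}\label{lem:completion}
In every GSD and under every $\Pb_\theta$, the vector $(\tilde Z_k(\theta_j))_{k\le K}$ has the same distribution as $(Z_k(\theta_j))_{k\le K}$.
\end{lemma}

Each $\tilde Z_k(\mu)$ is an affine and strictly decreasing function of $\mu$. Hence
\begin{equation}\label{eq:ptilde}
\tilde p(\mu)=\min_{k\le K}h_k\bigl(\tilde Z_k(\mu)\bigr)
\end{equation}
is an exact randomized p-value function with $\tilde p\le p^s\le p^r$. Let $p^f$ be its rearrangement with variant (F) and $X=\hat\theta_{j,\tau_j}$, and let $p^e$ be its rearrangement with variant (E). The variables $\xi_\ell$ are integrated out in (\ref{eq:rearr}), so they never have to be drawn.

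\begin{theorem}\label{thm:improve}
In every GSD with boundaries satisfying (N), the p-value functions $p^f$ and $p^e$ are exact and non-randomized. In addition, the following holds.
\begin{itemize}
\item[(a)] Almost surely, $p^f(\mu)\le p^s(\mu)$ for all $\mu$. The inequality is strict if $\tau_j<K$ and $p^s(\mu)<1$, and it is an equality if $\tau_j=K$.
\item[(b)] Almost surely, $\mu\mapsto p^f(\mu)$ is continuous, has the limits $0$ and $1$, and is strictly increasing as long as it is below $1$.
\item[(c)] The function $p^e$ depends only on the current evidence. For all $\gamma$ and all $\theta$ with $\theta_j\ge\mu$,
\[
\Pb_\theta(p^e(\mu)\le\gamma)\ge\Pb_\theta(p^f(\mu)\le\gamma)\ge\Pb_\theta(p^s(\mu)\le\gamma).
\]
With common information fractions, also $p^e(\mu)\le p^r(\mu)$ for all $\mu$ almost surely.
\end{itemize}
\end{theorem}

By (c), looking back is not needed for the power of the test of a single hypothesis at a given level. The calculation of $p^f$ is simple, because $F_\mu(\gamma)$ is a one-dimensional integral of the usual conditional error with respect to a truncated normal distribution.

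\begin{example}[continued]
Let $\rho>0$ and suppose that the trial stops at interim. Put $z=\sqrt t(\hat\theta_{2,1}-\mu)$ and $\Delta=(\sqrt t\,\hat\theta_{1,1}-b)/\rho$. Then $p^f(\mu)\le\gamma$ if and only if
\[
1-\Phi(z)\le\Pb\bigl(\{Z_1\ge z-\Delta\}\cap\{Z_1\ge c_1(\gamma)\text{ or }Z_2\ge c_2(\gamma)\}\bigr),
\]
where $Z_1,Z_2$ are standard normal with correlation $\sqrt t$. For $\Delta=0$ this gives the sequential p-value, and for $\Delta\to\infty$ the unadjusted one. Take O'Brien--Fleming-type spending, $t=1/2$ and $\gamma=0.025$. The sequential test requires a nominal p-value of about $0.0015$ for the secondary endpoint. With $p^f$ this requirement tends to $0.025$ as the primary statistic moves away from its boundary.
\end{example}

\subsection{Graphical tests and simultaneous confidence bounds}

The informative bounds of \citet{BKS24} and \citet{KB26} are based on non-random levels $\alpha_j^\mu\ge0$, $\mu\in\R^m$, with $\sum_j\alpha_j^\mu=\alpha$, which are derived from the graph. For p-value functions $p=(p_1,\dots,p_m)$, they are the projections
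\[
L^{\mathrm{sim}}_j(p)=\inf\{\mu_j:\mu\in C(p)\},\qquad
C(p)=\{\mu\in\R^m:p_i(\mu_i)>\alpha_i^\mu\text{ for all $i$ with }\alpha_i^\mu>0\}.
\]
\citet{KB26} consider three strategies: repeated p-values, sequential p-values, and an \emph{efficient multiple adjustment}. The rejections and bounds of the last one never exceed those of the sequential strategy. In the following comparison the stopping rule is the same for all methods, and only the final analysis changes. The rule may itself be based on any of the three strategies.

\begin{corollary}\label{cor:graph}
Consider a GSD in which (N) holds for every hypothesis, and a graph with level $\alpha$.
\begin{itemize}
\item[(a)] The graphical test applied to $p^f_1(0),\dots,p^f_m(0)$ controls the family-wise error rate strongly. Almost surely, it rejects every hypothesis that is rejected by the repeated or sequential test of \citet{MB13} or by the efficient multiple adjustment.
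\item[(b)] We have $\Pb_\theta(L_j^{\mathrm{sim}}(p^f)\le\theta_j\text{ for all }j)\ge1-\alpha$. Almost surely, these bounds are in every component at least as large as the informative bounds of all three strategies at all stages.
\item[(c)] The error control in (a) and (b) also holds for $p^e$. With common information fractions, $L^{\mathrm{sim}}(p^e)\ge L^{\mathrm{sim}}(p^r)$ almost surely.
\end{itemize}
\end{corollary}

By (b), the interim bounds of \citet{KB26} can still be reported, and they hold jointly with the improved final bounds. They also remain available if the trial is ended earlier than the rule prescribes. For $\alpha=1/2$, part (b) gives common median conservative estimators that are at least as large as their informative ones. Finally, Theorem~\ref{thm:improve}(b) shows that $p^f$ has the regularity in $\mu$ that their iterative algorithm requires of $p^s$.

\section{Median unbiased estimators}\label{sec:median}

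Theorem~\ref{thm:stagewise}(b) guarantees accuracy on the scale of the first-stage standard error. We now ask for accuracy on the scale of the final standard error $\SE_j$, uniformly over all stopping rules. For this purpose we apply a different statistic to the completed trial (\ref{eq:completion}), namely twice the midrange,
\[
R(\mu)=\max_{k\le K}\tilde Z_k(\mu)+\min_{k\le K}\tilde Z_k(\mu).
\]
By Lemma~\ref{lem:completion}, $R(\theta_j)$ has a known distribution function $G$. Let $p^{\mathrm{mid}}$ be the rearrangement of $1-G(R(\mu))$ with variant (E), and let $L^{\mathrm{mid}}(\gamma)$ be its bounds. We write $z_\gamma=\Phi^{-1}(1-\gamma)$.

\begin{theorem}\label{thm:minimax}\leavevmode
\begin{itemize}
\item[(a)] In every GSD, $p^{\mathrm{mid}}$ is exact and depends only on the current evidence. For all $\theta$, $\gamma\in(0,1)$ and $y\ge0$,
\[
\Pb_\theta\Bigl(|L^{\mathrm{mid}}(\gamma)-\theta_j|>2(y+|z_\gamma|)\,\SE_j\Bigr)\le2K\bigl(1-\Phi(y)\bigr).
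\]
In particular, $L^{\mathrm{mid}}(1/2)$ is median unbiased. For each $\varepsilon>0$, the probability that its error exceeds $2(1+\varepsilon)\sqrt{2\log K}\,\SE_j$ tends to zero as $K\to\infty$, uniformly in $m$, $\theta$ and the GSD.
\item[(b)] For each $\varepsilon\in(0,1)$ there are GSDs with $m=1$ and $K=2,3,\dots$ stages with the following property. Every possibly randomized estimator $\hat\vartheta$ with $\Pb_\theta(\hat\vartheta\le\theta)\ge1/2$ for all $\theta$ satisfies
\[
\sup_{\theta\in\R}\Pb_\theta\Bigl(\theta-\hat\vartheta\ge2(1-\varepsilon)\sqrt{2\log K}\;\SE_1\Bigr)\ge\frac1{12}-o(1)\qquad(K\to\infty),
\]
where the $o(1)$ term does not depend on $\hat\vartheta$.
\end{itemize}
\end{theorem}

The bound in (a) depends neither on the number of hypotheses nor on the correlations or information levels. It implies that the exact two-sided intervals have finite expected length.

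By the union bound, the error of the unadjusted estimate $\hat\theta_{j,\tau_j}$ is at most $(1+\varepsilon)\sqrt{2\log K}\,\SE_j$ with probability tending to one. In this worst-case sense, protection against overestimation costs exactly a factor of two, and exact median unbiasedness costs nothing further. A loss of accuracy under adversarial stopping is known for unconstrained estimators \citep{KG20}. In (b), the rule is fixed, does not involve $\theta$, and is known to the estimator.

\section{Summary and Discussion}\label{sec:discussion}

For jointly normal estimates with known covariance and a prespecified rule, we have constructed exact confidence bounds and median unbiased estimators for every treatment effect. The three constructions serve different purposes. The stagewise p-value does not depend on plans for later stages and also covers adaptive designs. The p-value $p^f$ preserves every rejection of a graphical group sequential test. The midrange construction has asymptotically optimal worst-case accuracy. We do not claim that one of them has all these properties, and the choice has to be made before the data are seen.

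The assumptions are stronger than those of \citet{KB26}, who need neither the stopping rule nor the correlations. Proposition~\ref{prop:monitor} shows that some knowledge of the rule is unavoidable. Correlations between arms or nested populations are determined by the design when the variances are known. Correlations between endpoints usually have to be estimated. If the bounds are computed in a model with covariance $V'$ in place of $V$, they are exact in that model. Their error probabilities therefore differ from the nominal ones by at most the total variation distance between $\mathcal N(0,V)$ and $\mathcal N(0,V')$, uniformly in $\theta$ and in the rule.

Exactness refers to each fixed component $\theta_j$ and is unconditional. For an effect that is selected in view of the data, the simultaneous bounds of Corollary~\ref{cor:graph} should be used. They remain conservative because of the Bonferroni inequality and the projection. Furthermore, an exact p-value for one hypothesis depends on the estimates for the others, and we make no claim of monotonicity in these estimates. The designs in Theorem~\ref{thm:minimax}(b) have very rapidly growing information, so a numerical comparison for common designs would be useful. It also remains open whether there are always monotone functions of the current evidence whose \emph{simultaneous} coverage probability is exactly $1-\alpha$ for all $\theta$, with finite bounds in all components.

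\appendix

\section{Properties of exact p-value functions and of the rearrangement}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Write $L=L(\gamma)$. For $\varepsilon>0$, the monotonicity of $p$ gives
\[
\{p(\theta_j+\varepsilon)\le\gamma\}\subseteq\{L>\theta_j\}\subseteq\{L\ge\theta_j\}\subseteq\{p(\theta_j-\varepsilon)\le\gamma\}.
\]
The two outer events have probability $\gamma$ when the $j$-th component of $\theta$ is shifted by $\varepsilon$ and $-\varepsilon$, respectively. The distribution of $(Y,\xi)$ is continuous in $\theta$ in total variation. Letting $\varepsilon\to0$ yields $\Pb_\theta(L>\theta_j)=\Pb_\theta(L\ge\theta_j)=\gamma$.

Thus $\{L=\mu\}$ is a null set when $\theta_j=\mu$. It is then a null set for every $\theta$, because the $\Pb_\theta$ are mutually absolutely continuous. The last statement follows from $\{L>\mu\}\subseteq\{p(\mu)\le\gamma\}\subseteq\{L\ge\mu\}$.
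\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monitor}]
Fix $k<K$, $\mu\in\R$ and a $\theta$ with $\theta_j=\mu$. For an event $B$ determined by the first $k$ stages, compare the stopping times $k$ and $k+\ind_B$. This gives $\Pb_\theta(B,\hat\vartheta_{k+1}\le\mu)=\Pb_\theta(B,\hat\vartheta_k\le\mu)$. Choosing for $B$ the event $\{\hat\vartheta_k\le\mu\}$ and then its complement shows that $\{\hat\vartheta_k\le\mu\}$ and $\{\hat\vartheta_{k+1}\le\mu\}$ differ by a null set. Null sets do not depend on $\theta$, so the claim follows by letting $\mu$ run through the rationals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rearr}]
Fix $S$. We start with the following observation. For every event $B$ and every $x\in\R$,
\begin{equation}\label{eq:sign}
\nu\mapsto\operatorname{sign}\bigl\{Q_\nu(X\ge x)-Q_\nu(B)\bigr\}\quad\text{is non-decreasing.}
\end{equation}
Indeed, by (\ref{eq:mlr}) the difference is a positive multiple of
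\[
\int\bigl(\ind\{X\ge x\}-\ind_B\bigr)\exp\bigl(\nu(X-x)/\sigma^2\bigr)\,dQ_0 .
\]
On $\{X\ge x\}$ the first factor is non-negative and the second is non-decreasing in $\nu$. On $\{X<x\}$ the first factor is non-positive and the second is decreasing in $\nu$. So the integral is non-decreasing in $\nu$.

Since $F_\mu$ is non-decreasing and right-continuous with $F_\mu(1)=1$, the minimum in (\ref{eq:rearr}) exists and
\begin{equation}\label{eq:galois}
p(\mu)\le\gamma\iff U(\mu)\le F_\mu(\gamma).
\end{equation}

(a) The function $F_\mu$ depends only on $S$, and $U(\mu)$ is non-increasing in $x$. It remains to show monotonicity in $\mu$. Let $\mu<\mu'$ and $p(\mu')\le\gamma$, and put $B=\{\tilde p(\mu)\le\gamma\}$. By (\ref{eq:galois}) and the monotonicity of $\tilde p$,
\[
Q_{\mu'}(X\ge x)\le Q_{\mu'}(\tilde p(\mu')\le\gamma)\le Q_{\mu'}(B).
\]
Now (\ref{eq:sign}) gives $Q_\mu(X\ge x)\le Q_\mu(B)$, that is, $p(\mu)\le\gamma$.

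(b) By (\ref{eq:galois}), and because $X$ has a density, the event $\{p(\mu)\le\gamma\}$ equals $\{X\ge x_0\}$ for some $x_0\in[-\infty,\infty]$ and has $Q_\mu$-probability $F_\mu(\gamma)$. If $x_0$ is finite, apply (\ref{eq:sign}) to $x_0$ and $B=\{\tilde p(\mu)\le\gamma\}$. The sign is zero at $\nu=\mu$, and its value at $\nu=\theta_j$ gives the claim. If $x_0$ is infinite, both events have probability $0$, or both have probability $1$, under $Q_\mu$ and hence under every $Q_\nu$.

(c) Put $\gamma=g(S,x)$. Then $\{X\ge x\}\subseteq\{\tilde p(\mu)\le\gamma\}$, so $U(\mu)\le F_\mu(\gamma)$ and $p(\mu)\le\gamma$.

(d) Fix $d$ and $\mu$. Let $\pi(T)$ be the probability of $\{Y^d\in B_d\}$ given $T$ when $\theta_j=\mu$. Write $F_\mu(\gamma;T)$ to show the dependence on $T$. Neither function involves the other components of $\theta$, and for $\theta_j=\mu$,
\[
\Pb_\theta(D=d,\ \tilde p(\mu)\le\gamma)=\E_\theta\bigl[\pi(T)F_\mu(\gamma;T)\bigr].
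\]
The $j$-th coordinate of $T$ is zero. The other coordinates are normal with a fixed non-singular covariance, and their mean runs through $\R^{m-1}$ as the other components of $\theta$ vary. This family is complete. So the left-hand sides determine $\pi(T)F_\mu(\gamma;T)$ almost everywhere, simultaneously for all rational $\gamma$. On $\{D=d\}$ we have $\pi(T)>0$ almost surely. Hence $F_\mu$, and with it $p(\mu)$, is determined almost surely on this event.
\end{proof}

\section{Properties of the stagewise ordering}

\begin{proof}[Proof of Theorem~\ref{thm:stagewise}]
Property (ii) and the monotonicity in $\mu$ follow inductively from Proposition~\ref{prop:rearr}(a).

Let $E_d$ be the event that the course $d$ is reached. For $d\ne d_1=(N_1)$, let $d^-$ be $d$ without its last stage. For any family $(q_d)$ and any truncation $\mathcal T$ with final course $D$, telescoping gives
\[
\ind\{q_D(\mu)\le\gamma\}=\ind\{q_{d_1}(\mu)\le\gamma\}+\sum_{d\in\mathcal T\setminus\{d_1\}}\ind_{E_d}\bigl(\ind\{q_d(\mu)\le\gamma\}-\ind\{q_{d^-}(\mu)\le\gamma\}\bigr).
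\]
Therefore (i) holds if and only if $q_{d_1}$ is exact and
\begin{equation}\label{eq:node}
\Pb_\theta\bigl(E_d,\ q_d(\theta_j)\le\gamma\bigr)=\Pb_\theta\bigl(E_d,\ q_{d^-}(\theta_j)\le\gamma\bigr)\qquad\text{for all $\theta$, $\gamma$ and $d\ne d_1$.}
\end{equation}
For the necessity, compare the truncations that consist of the initial segments of $d$ and of $d^-$. If $d$ has $k$ stages, then $\{D=d\}=E_d$ in the design truncated after stage $k$. Hence $(p_d)$ satisfies (\ref{eq:node}) by Proposition~\ref{prop:rearr}(b), which proves (i).

(a) We use induction on the length of $d$. First we show that the rearrangement of $q_d$ on $E_d$ agrees with $p_d$ at $\mu$ almost surely.

For $d=d_1$, both $q_{d_1}$ and $p_{d_1}$ are exact, and $p_{d_1}$ is its own rearrangement. So the claim follows from Proposition~\ref{prop:rearr}(d). For $d\ne d_1$, the induction hypothesis allows us to replace $q_{d^-}$ by $p_{d^-}$ in (\ref{eq:node}). By Proposition~\ref{prop:rearr}(d), $q_d$ and $p_{d^-}$ then have the same rearrangement on $E_d$, which is $p_d$.

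By (ii), we may apply Proposition~\ref{prop:rearr}(c) with $g=q_d(\mu)$. It gives $p_d(\mu)\le q_d(\mu)$ almost surely on $E_d$. By Proposition~\ref{prop:rearr}(b), both have the same distribution on $E_d$ when $\theta_j=\mu$. Thus they are equal almost surely on $E_d$.

(b) Consider the design truncated after stage $k$. On courses with fewer than $k$ stages, $L_k=L_{k-1}$. On a course $d$ with $k$ stages, $p_d$ is the rearrangement of $p_{d^-}$. The p-value functions behind $L_{k-1}$ and $L_k$ are exact by (i). So (\ref{eq:accuracy}) holds on every course with $L=L_k$ and $\tilde L=L_{k-1}$, and we average over the courses.

(c) For the value $x$ of the estimate at stage $k$, put
\[
q_k(\mu)=\Pb_\mu(\text{upper exit before stage }k)+\Pb_\mu(\tau_1\ge k,\ \hat\theta_{1,k}\ge x).
\]
In every truncation in which the trial ends with this outcome, $q_k(\mu)$ is the classical stagewise p-value, which is exact. It is non-increasing in $x$. Thus (i) and (ii) hold, and (a) applies.
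\end{proof}

\section{Properties of the improved sequential p-values}

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
Put $\tilde W_k=\sqrt{I_{j,k}}\,\tilde Z_k(\theta_j)$. Let $\mathcal F_k$ be generated by all $\hat\theta_{i,s}$ and $\xi_s$ with $s\le k$. Then $\tilde W_k$ and $\{\tau_j>k\}$ are $\mathcal F_k$-measurable. On $\{\tau_j>k\}$, the difference $\tilde W_{k+1}-\tilde W_k$ is the centred increment from Definition~\ref{def:gsd}. Otherwise it equals $\sqrt{I_{j,k+1}-I_{j,k}}\,\xi_{k+1}$. In both cases its conditional distribution given $\mathcal F_k$ is $\mathcal N(0,I_{j,k+1}-I_{j,k})$. Since $\tilde Z_1=Z_1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improve}]
By (N) we have $c_k(\gamma)\ge z_\gamma\to\infty$ as $\gamma\to0$. Hence $h_k$ is continuous and non-increasing, has the limits $1$ and $0$, and is strictly decreasing where it is below $1$. For $\gamma\in(0,1)$ we have $h_k(z)\le\gamma$ if and only if $z\ge c_k(\gamma)$. By Lemma~\ref{lem:completion}, the function $\tilde p$ in (\ref{eq:ptilde}) is exact, and its bounds are finite. By Proposition~\ref{prop:rearr}, $p^f$ and $p^e$ are exact and non-randomized.

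\emph{Parts (a) and (b).} Fix $S$ for variant (F) and write $\tau=\tau_j$. Independent increments give $\cov(\hat\theta_{j,k},X)=\sigma^2$ for $k\le\tau$. So $\hat\theta_{j,k}-X$ is a coordinate of $T$ and is fixed. Consequently $p^s(\mu)=g(X-\mu)$ for a function $g$ with the properties just listed for $h_k$. Proposition~\ref{prop:rearr}(c) gives $p^f\le p^s$.

In particular, $p^f(\mu)\to0$ as $\mu\to-\infty$. By (\ref{eq:accuracy}), the bounds of $p^f$ are almost surely finite for all rational $\gamma$. Thus $p^f(\mu)\to1$ as $\mu\to\infty$.

Since $X$ has no atoms, the observed $x$ is almost surely such that $(x-\varepsilon,x)$ and $(x,x+\varepsilon)$ have positive $Q_\mu$-probability for all $\varepsilon>0$. This property does not depend on $\mu$, and we assume it from now on. It implies $0<U(\mu)<1$.

Let $\tau=K$, so that $\tilde p=p^s$. For $\gamma<g(x-\mu)$, the event $\{\tilde p(\mu)\le\gamma\}$ is contained in $\{X\ge x+\varepsilon\}$ for some $\varepsilon>0$. Hence $F_\mu(\gamma)<U(\mu)$. This shows $p^f=p^s$, and (b) follows from the properties of $g$.

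Let $\tau<K$ and $\gamma\in(0,1)$. Denote by $e(u,\gamma)$ the probability, with respect to $\xi$, of $\{\tilde p(\mu)\le\gamma\}$ when $X-\mu=u$. It equals $1$ if $g(u)\le\gamma$. Otherwise it is the probability that (\ref{eq:completion}) reaches $c_k(\gamma)$ for some $k>\tau$. The latter probability lies in $(0,1)$, is continuous, and is strictly increasing in $u$ and in $\gamma$. We have
\[
F_\mu(\gamma)=\int e(X-\mu,\gamma)\,dQ_\mu .
\]
The event $\{g(X-\mu)=\gamma\}$ has probability zero, so $F$ is continuous on $\R\times(0,1)$. It is strictly increasing in $\gamma$ as long as it is below $1$. Together with $U(\mu)<1$ and (\ref{eq:galois}), this gives
\begin{equation}\label{eq:strict}
p^f(\mu)<\gamma\iff U(\mu)<F_\mu(\gamma),\qquad p^f(\mu)>\gamma\iff U(\mu)>F_\mu(\gamma).
\end{equation}
Both conditions define open sets of values $\mu$, so $p^f$ is continuous.

If $\gamma=p^s(\mu)<1$, then
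\[
F_\mu(\gamma)=U(\mu)+\int_{\{X<x\}}e(X-\mu,\gamma)\,dQ_\mu>U(\mu),
\]
and therefore $p^f(\mu)<p^s(\mu)$.

Finally, let $\mu<\mu'$ and $\gamma=p^f(\mu')<1$. We have $\gamma>0$, because $F_{\mu'}(0)=0<U(\mu')$. By (\ref{eq:strict}), $F_{\mu'}(\gamma)=U(\mu')<1$. The strict monotonicity of $e$ in $u$ therefore gives
\[
Q_{\mu'}(X\ge x)=Q_{\mu'}(\tilde p(\mu')\le\gamma)<Q_{\mu'}(\tilde p(\mu)\le\gamma).
\]
By (\ref{eq:sign}) we obtain $U(\mu)<F_\mu(\gamma)$, that is, $p^f(\mu)<p^f(\mu')$.

\emph{Part (c).} By Proposition~\ref{prop:rearr}(b), the pairs $(D,p^f(\theta_j))$ and $(D,\tilde p(\theta_j))$ have the same distribution under every $\Pb_\theta$. By Proposition~\ref{prop:rearr}(d), $p^e(\mu)$ is thus almost surely the rearrangement of $p^f$ with variant (E). Proposition~\ref{prop:rearr}(b) gives the first inequality, and part (a) of the theorem gives the second.

Now assume common information fractions, and consider a course $d$ that ends with $\tau_j=k$. For every revealed coordinate we have $\cov(\hat\theta_{i,s},\hat\theta_{j,k})=\Sigma_{ij}/t_k$, which does not depend on $s$. So $\hat\theta_{j,k}$ is uncorrelated with every linear function of $Y^d$ that has mean zero for all $\theta$. It is therefore the best linear unbiased estimator, that is, $\hat\theta_{j,k}=\hat\theta^d_j=X$. Hence $p^r(\mu)$ is a function of $(D,X)$ that is non-increasing in $X$. Since $\tilde p\le p^r$, Proposition~\ref{prop:rearr}(c) gives $p^e\le p^r$.
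\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Let $p_1,\dots,p_m$ be exact p-value functions. If $\theta_j\le0$, then $p_j(0)\ge p_j(\theta_j)$, so $p_j(0)$ is a valid p-value for $H_j$. A graphical test controls the family-wise error rate for valid p-values under any dependence, and its result does not depend on the order of the rejections \citep{BMBP09}. Further,
\[
\Pb_\theta(\theta\notin C(p))\le\sum_j\Pb_\theta\bigl(p_j(\theta_j)\le\alpha_j^\theta\bigr)=\alpha,
\]
and $\theta\in C(p)$ implies $L^{\mathrm{sim}}(p)\le\theta$. This proves all statements on error control.

By Theorem~\ref{thm:improve}(a), $p^f_j$ is at most the repeated and the sequential p-value of every stage $k\le\tau_j$. So every sequence of rejections made with those p-values can also be made with $p^f$. Likewise, $C(p^f)$ is contained in each of their confidence sets. The efficient multiple adjustment is bounded by the sequential strategy. The last claim in (c) follows in the same way from $p^e\le p^r$.
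\end{proof}

\begin{lemma}\label{lem:obf}
For all information fractions $0<t_1<\dots<t_K=1$, the boundaries of the spending function $a(\gamma,t)=2\{1-\Phi(z_{\gamma/2}/\sqrt t)\}$ satisfy (N).
\end{lemma}

\begin{proof}
We have $0<a(\gamma,t_1)<\dots<a(\gamma,t_K)=\gamma<1$. The probability of a first crossing at stage $k$ is continuous in $c_1,\dots,c_k$ and strictly decreasing in $c_k$. By induction, the $c_k(\gamma)$ are therefore finite and continuous. It remains to prove strict monotonicity.

Let $\lambda_k(\gamma)$ be the null probability of crossing at stage $k$, given no earlier crossing. Then $\lambda_1(\gamma)=a(\gamma,t_1)$ is strictly increasing. With $\Psi=2\Phi-1$ and $z=z_{\gamma/2}>0$, we have $1-\lambda_k(\gamma)=\Psi(z/\sqrt{t_k})/\Psi(z/\sqrt{t_{k-1}})$ for $k\ge2$. The function
\[
\frac{x\Psi'(x)}{\Psi(x)}=\Bigl(\int_0^1e^{x^2(1-u^2)/2}\,du\Bigr)^{-1}
\]
is strictly decreasing in $x>0$. Hence $\log(1-\lambda_k)$ has a positive derivative with respect to $\log z$, and $\lambda_k$ is strictly increasing in $\gamma$.

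Let $\gamma<\gamma'$ and assume inductively that $c_s(\gamma')<c_s(\gamma)$ for all $s<k$. Consider the null density of the score $\sqrt{I_{j,k}}\,Z_k$ given no earlier crossing. It arises from a normal density by alternately cutting off an upper tail and convolving with a normal density.

The likelihood ratio order between two densities is preserved if the smaller one is cut off at a lower point than the larger one. It is also preserved by convolution with a normal density \citep{Ka68}. So the conditional distribution of $Z_k$ is stochastically smaller for $\gamma'$ than for $\gamma$. If $c_k(\gamma')\ge c_k(\gamma)$, it would follow that $\lambda_k(\gamma')\le\lambda_k(\gamma)$, a contradiction.
\end{proof}

\section{Accuracy of median unbiased estimators}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
By Lemma~\ref{lem:completion}, $R(\theta_j)$ is distributed as $\max_kZ_k+\min_kZ_k$ for a centred non-singular normal vector with unit variances. This distribution is symmetric about zero, has no atoms and has full support. Since $R(\mu)$ is continuous and strictly decreasing from $\infty$ to $-\infty$, the function $1-G(R(\mu))$ is an exact p-value function. Its bound $\tilde L(\gamma)$ solves $R(\mu)=r_\gamma$, where $r_\gamma=G^{-1}(1-\gamma)$. By Proposition~\ref{prop:rearr}, $p^{\mathrm{mid}}$ is exact and depends only on the current evidence.

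The variable $\max_kZ_k+\min_kZ_k$ is a $2$-Lipschitz function of a standard normal vector and has median zero. The Gaussian isoperimetric inequality \citep{Bo75} gives $1-G(2y)\le1-\Phi(y)$ for $y\ge0$. Together with the symmetry, this yields $|r_\gamma|\le2|z_\gamma|$.

Put $M=\max_k|\tilde Z_k(\theta_j)|$ and let $\mu=\theta_j+u\,\SE_j$ with $u\ge0$. Then $\tilde Z_k(\mu)\le M$ for all $k$, and $\tilde Z_{\tau_j}(\mu)=\tilde Z_{\tau_j}(\theta_j)-u\le M-u$. Thus $R(\mu)\le2M-u$. In the same way, $R(\theta_j-u\,\SE_j)\ge u-2M$. It follows that
\[
|\tilde L(\gamma)-\theta_j|\le(2M+|r_\gamma|)\,\SE_j\le2(M+|z_\gamma|)\,\SE_j .
\]
The standard error $\SE_j$ is a function of $D$, so we can apply (\ref{eq:accuracy}) with $\delta=2(y+|z_\gamma|)\SE_j$. This bounds the probability in the theorem by $\Pb_\theta(M>y)\le2K(1-\Phi(y))$. The last statement follows with $y=(1+\varepsilon)\sqrt{2\log K}$.
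\end{proof}

\subsection{Lower bound}

The design below stops when the data cannot distinguish between two groups of parameter values that are about $2\sqrt{2\log K}$ standard errors apart. Under a suitable prior the lower group is more frequent. A median conservative estimator must then often be as small as the lower values, and so it is far too small when the true value belongs to the upper group.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
\emph{The design.} Put
\[
c=(1-\varepsilon/2)\sqrt{2\log K},\qquad\eta=c^{-2},\qquad s_k=K^{-2k},\qquad\delta=1/(K^2-1).
\]
Let the data of stage $k$ alone give an estimate $Y_k\sim\mathcal N(\theta,s_k^2)$, independently over the stages. This is the model of Definition~\ref{def:gsd} with $I_{1,k}=\sum_{i\le k}s_i^{-2}$, and $I_{1,k}^{-1/2}\le s_k$. For $e\in\{-1,1\}^K$ put
\[
a_k(e)=c\sum_{i<k}e_is_i,\qquad\theta(e)=a_{K+1}(e).
\]
Summing the geometric series gives
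\begin{equation}\label{eq:tail}
|\theta(e)-a_k(e)-ce_ks_k|\le c\delta s_k,\qquad 1\le k\le K .
\end{equation}
The trial stops at the first stage $k$ at which $|Y_k-a_k(e')|\le\eta s_k$ for some $e'\in\{-1,1\}^K$, and at stage $K$ at the latest. Call this stage $\tau$.

\emph{A prior and an approximating model.} Let $e_1,\dots,e_K$ be independent with $\Pb(e_k=1)=1/4$. Let $\Pb$ be the joint distribution when the data are generated with $\theta=\theta(e)$. Let $\Pb'$ be the same distribution, except that $Y_k$ has mean $a_k(e)+ce_ks_k$. By (\ref{eq:tail}), the total variation distance between $\Pb$ and $\Pb'$ is at most $Kc\delta=o(1)$.

Put $\zeta_k=(Y_k-a_k(e))/s_k$. Under $\Pb'$ the pairs $(e_k,\zeta_k)$ are independent, and $\zeta_k\sim\mathcal N(ce_k,1)$ given $e_k$. Let $\kappa$ be the first $k$ with $|\zeta_k|\le\eta$, and $\kappa=\infty$ if there is none.

The probability $w=\Pb'(|\zeta_k|\le\eta\mid e_k)$ is the same for both signs. Hence
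\begin{equation}\label{eq:quarter}
\Pb'(\kappa\le K,\ e_\kappa=1)\le1/4 .
\end{equation}
With the standard normal density $\varphi$, we have $w\ge2\eta\varphi(c+\eta)=K^{-(1-\varepsilon/2)^2+o(1)}$. So $Kw\to\infty$ and $\Pb'(\kappa=\infty)=(1-w)^K\to0$.

Two different values of $a_k(\cdot)$ are at least $2c(1-\delta)s_{k-1}\ge cK^2s_k$ apart. If $|\zeta_k|<cK^2-\eta$, the stopping condition at stage $k$ is therefore equivalent to $|\zeta_k|\le\eta$. This holds for all $k$ with probability tending to one. Consequently
\begin{equation}\label{eq:taukappa}
\Pb'(\tau=\kappa)\to1 .
\end{equation}

\emph{The estimator.} On $\{\tau=k\}$, write $\hat\vartheta=\hat\vartheta_k(Y_1,\dots,Y_k,\xi)$, where $\xi$ is the randomization, if any. Put $\hat\vartheta_k=0$ elsewhere, and define
\[
B_k=\{\kappa=k,\ \hat\vartheta_k\le a_k(e)-c(1-\delta)s_k\}.
\]
Since $\hat\vartheta$ is median conservative, $\Pb'(\hat\vartheta\le\theta(e))\ge1/2-o(1)$. If $\tau=\kappa=k$, $e_k=-1$ and $\hat\vartheta\le\theta(e)$, then $B_k$ occurs by (\ref{eq:tail}). With (\ref{eq:quarter}) and (\ref{eq:taukappa}) we obtain
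\[
\sum_{k=1}^K\Pb'(B_k,\ e_k=-1)\ge\frac14-o(1).
\]

The event $B_k$ is determined by $e_1,\dots,e_{k-1}$, $\zeta_1,\dots,\zeta_k$ and $\xi$. Given these variables, the odds of $e_k=1$ under $\Pb'$ are $\exp(2c\zeta_k)/3$. On $B_k$ they are at least $\exp(-2/c)/3$. Thus
\[
\sum_{k=1}^K\Pb'(B_k,\ e_k=1)\ge\frac1{12}-o(1).
\]
The events $B_k$ are disjoint. On $B_k\cap\{e_k=1,\ \tau=k\}$, inequality (\ref{eq:tail}) gives, for large $K$,
\[
\theta(e)-\hat\vartheta\ge2c(1-\delta)s_k\ge2(1-\varepsilon)\sqrt{2\log K}\;\SE_1 .
\]
By (\ref{eq:taukappa}), an error of this size has probability at least $1/12-o(1)$ under $\Pb'$, and hence under $\Pb$. None of the $o(1)$ terms depends on $\hat\vartheta$. Since $\Pb$ is a mixture of the distributions $\Pb_{\theta(e)}$, the same bound holds for at least one $\theta(e)$.
\end{proof}

\end{document}
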